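\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{$\cX$--Armed Bandits: A Short Proof of the Regret Bound for HOO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bubeck, Munos, Stoltz and Szepesv\'ari that the expected regret of hierarchical optimistic optimization (HOO) is $O\bigl(n^{(d'+1)/(d'+2)}(\ln n)^{1/(d'+2)}\bigr)$ for every $d'$ above the near-optimality dimension. The algorithm, the assumptions and the rate are unchanged. The proof does not estimate how often a suboptimal node is visited, and it applies no concentration inequality to such a node. It bounds the realized regret, on every sample path, by three quarters of the pseudo-regret plus a remainder. The two regrets have the same expectation, and the theorem follows. The argument also shows that HOO needs smoothness along only one branch of its tree.
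\end{abstract}

\section{Introduction}

In an $\cX$--armed bandit problem a player repeatedly picks a point of an arbitrary space $\cX$ and receives a noisy value of an unknown function at that point. The HOO strategy of Bubeck, Munos, Stoltz and Szepesv\'ari~\cite{BMSS} makes these choices by walking down a tree of nested regions, guided by upper confidence bounds. Their main result \cite[Theorem~6]{BMSS} bounds its regret in terms of the size of the sets of nearly optimal arms.

The purpose of this paper is to prove that result more simply. The index of a node is the average of its rewards plus a bonus. So when the index exceeds the optimal mean payoff, the regret \emph{actually incurred} at the node is at most the number of visits times the bonus. This is only a rearrangement, and it holds whether or not the average is close to any mean. We add up these inequalities along a cut of the tree. The cut is chosen so that the one large term in the sum is a fraction of the pseudo-regret. After taking expectations, that term moves to the left-hand side.

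\paragraph{Relation to the literature.}
The proof in~\cite{BMSS} follows the analysis of UCB~\cite{ACF}. It shows that
\begin{description}
\item[(i)] optimal nodes are rarely underestimated;
\item[(ii)] suboptimal nodes are rarely overestimated;
\item[(iii)] clearly suboptimal nodes therefore receive $O(\ln n)$ visits in expectation;
\item[(iv)] each such visit costs little, by the smoothness of the function on the parent region.
\end{description}
The other analyses of HOO and its relatives that we know of also control deviations in both directions and then bound numbers of visits; see \cite{CM,Mun,ALB,SKV}. We keep (i), and replace (ii)--(iv) by one deterministic inequality (Lemma~\ref{lem:node}) and the absorption step described above.

Several ingredients are borrowed, and are proved again here. Lemma~\ref{lem:geom} and the cut of the tree come from~\cite{BMSS}. Lemma~\ref{lem:opt} is step~(i); it condenses parts of \cite[Lemmas 14 and~15]{BMSS}, and its idea is already in Coquelin and Munos~\cite{CM}. Looking at the last time an arm is played is a standard device, used for instance for the zooming algorithm~\cite{KSU}. Bounding a regret by a fraction of itself is known as self-bounding in the study of adversarial algorithms on stochastic data~\cite{GSE,WL,ZS}. Our contribution is to apply these last two devices to the realized regret of HOO, which we have not seen done. The only result that we quote without proof is Hoeffding's lemma.

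\paragraph{Outline.}
Sections~\ref{sec:setup} and~\ref{sec:hoo} recall the problem and the strategy. Section~\ref{sec:main} states the assumptions and the results, and Section~\ref{sec:disc} compares the argument with earlier ones. The regret bound is proved in Appendix~\ref{sec:proofs}.

\section{Problem setup}\label{sec:setup}

Each arm $x$ of a measurable space $\cX$ has a reward distribution $M_x$ on $[0,1]$, whose mean $f(x)$ is a measurable function of $x$. We write
\[
f^*=\sup_{x\in\cX}f(x),\qquad g(x)=f^*-f(x),\qquad \cX_\eps=\{x\in\cX: g(x)\le\eps\}.
\]
The supremum need not be attained. In round $t$ the player picks an arm $X_t$, using the past and possibly a randomization, and receives a reward $Y_t$. Let $\cG_t$ be the $\sigma$--field of everything that happens before $Y_t$ is drawn, including the choice of $X_t$. Given $\cG_t$, the law of $Y_t$ is $M_{X_t}$.

The \emph{realized regret} and the \emph{pseudo-regret} are
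\[
\widehat R_n=\sum_{t=1}^n(f^*-Y_t)\qquad\mbox{and}\qquad R_n=\sum_{t=1}^n g(X_t).
\]
Since $\E[Y_t\mid\cG_t]=f(X_t)$, we have
\begin{equation}\label{eq:same}
\E\bigl[\widehat R_n\bigr]=\E[R_n].
\end{equation}

\section{The HOO strategy}\label{sec:hoo}

The parameters of HOO are $\nu_1>0$, $\rho\in(0,1)$ and a \emph{tree of coverings}. This is an infinite binary tree with a nonempty measurable region $\cP_v\subset\cX$ at each node $v$. The region of the root is $\cX$, and the region of any node is the union, not necessarily disjoint, of the regions of its two children. We denote the depth of $v$ by $|v|$ and put
\[
\delta_h=\nu_1\rho^h .
\]

The strategy grows a finite subtree $\cT_t$, starting from $\cT_0=\{\mbox{root}\}$. In round $t$ it starts at the root and keeps moving to a child $v$ with the largest value $B_v(t-1)$, defined below, until it reaches a node $v_t\notin\cT_{t-1}$. It then plays some arm $X_t\in\cP_{v_t}$ and sets $\cT_t=\cT_{t-1}\cup\{v_t\}$. The rules for breaking ties and for choosing the arm are arbitrary. Note that the nodes $v_1,v_2,\ldots$ are distinct.

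Round $t$ \emph{visits} the nodes of the path from the root to $v_t$, both ends included. The arm $X_t$ lies in the region of each of them. Let $V_v(t)$ be the set of rounds $s\le t$ that visit $v$, and let $T_v(t)=|V_v(t)|$. Define
\begin{equation}\label{eq:U}
U_v(t)=\frac1{T_v(t)}\sum_{s\in V_v(t)}Y_s+\sqrt{\frac{2\ln t}{T_v(t)}}+\delta_{|v|},
\end{equation}
with $U_v(t)=+\infty$ if $T_v(t)=0$. Finally, $B_v(t)=+\infty$ for $v\notin\cT_t$, while for $v\in\cT_t$ with children $v'$ and $v''$,
\begin{equation}\label{eq:B}
B_v(t)=\min\Bigl\{U_v(t),\ \max\bigl\{B_{v'}(t),B_{v''}(t)\bigr\}\Bigr\}.
\end{equation}
Equation~\eqref{eq:B} also holds outside $\cT_t$, where all its terms are infinite.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

A \emph{dissimilarity} is a map $\ell:\cX^2\to[0,\infty)$ that vanishes on the diagonal. The ball of center $x$ and radius $\eps$ is $\{y\in\cX:\ell(x,y)<\eps\}$. The assumptions of~\cite{BMSS} are that the following hold for some dissimilarity $\ell$ and some $\nu_2>0$.
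\begin{enumerate}
\item[A1.] For every node $v$ and all $x,y\in\cP_v$, we have $\ell(x,y)\le\delta_{|v|}$. Each region $\cP_v$ contains a ball of radius $\nu_2\rho^{|v|}$, and these balls are disjoint for distinct nodes of equal depth.
\item[A2.] For all $x,y\in\cX$, we have $g(y)\le g(x)+\max\{g(x),\ell(x,y)\}$.
\end{enumerate}

\begin{definition}[Near-optimality dimension]
Let $\cN(A,\ell,\eps)$ be the largest number of disjoint balls of radius $\eps$ contained in $A$. The $c$--near-optimality dimension of $f$ is
\[
\max\left\{0,\ \limsup_{\eps\to0}\frac{\ln\cN(\cX_{c\eps},\ell,\eps)}{\ln(1/\eps)}\right\}.
\]
\end{definition}

Throughout, $d$ denotes this dimension for $c=4\nu_1/\nu_2$. Put $\Delta_v=\inf_{x\in\cP_v}g(x)$. We call $v$ \emph{near-optimal} if $\Delta_v\le2\delta_{|v|}$, and write $N_h$ for the number of near-optimal nodes of depth $h$. The assumptions enter only through the next lemma.

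\begin{lemma}\label{lem:geom}
Assumptions A1 and A2 imply the following.
\begin{enumerate}
\item[\rm(a)] There is an infinite branch $w_0,w_1,\ldots$, starting at the root, such that $g\le\delta_h$ on $\cP_{w_h}$ for all $h\ge0$.
\item[\rm(b)] For every $d'>d$ there is a constant $C$ such that $N_h\le C\rho^{-d'h}$ for all $h\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|v|=h$. Applying A2 to $x,y\in\cP_v$ and letting $g(x)$ tend to $\Delta_v$ gives
\begin{equation}\label{eq:osc}
g(y)\le\Delta_v+\max\{\Delta_v,\delta_h\}\qquad\mbox{for all }y\in\cP_v.
\end{equation}
The root has $\Delta_v=0$, and every node with this property has a child with this property. Together with~\eqref{eq:osc}, this proves (a).

If $v$ is near-optimal, \eqref{eq:osc} gives $\cP_v\subset\cX_{4\delta_h}$. The balls of A1 then show that $N_h\le\cN(\cX_{4\delta_h},\ell,\nu_2\rho^h)$. By the definition of $d$, this is at most $(\nu_2\rho^h)^{-d'}$ for all large $h$. For the finitely many other depths, use $N_h\le2^h$.
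\end{proof}

\subsection{Upper bound for the regret of HOO}

\begin{theorem}[Bubeck, Munos, Stoltz and Szepesv\'ari]\label{th:main}
Under A1 and A2, for every $d'>d$ there is a constant $\gamma$ such that HOO satisfies, for all $n\ge2$,
\begin{equation}\label{eq:rate}
\E[R_n]\le\gamma\,n^{(d'+1)/(d'+2)}(\ln n)^{1/(d'+2)}.
\end{equation}
\end{theorem}

\begin{remark}
The statement in~\cite{BMSS} reads $n\ge1$. At $n=1$ the right-hand side is zero, so the inequality fails whenever the first arm is suboptimal. That value has to be excluded, and the trivial bound $R_1\le1$ takes its place.
\end{remark}

Theorem~\ref{th:main} is immediate from Lemma~\ref{lem:geom} and the following result, which is proved in Appendix~\ref{sec:proofs}.

\begin{theorem}[Explicit regret bound]\label{th:explicit}
Assume only property {\rm(a)} of Lemma~\ref{lem:geom}. Then for all integers $n,H\ge1$,
\begin{equation}\label{eq:explicit}
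\E[R_n]\le6n\delta_H+\sum_{h=0}^{H-1}N_h\left(\frac{8\ln n}{\delta_{h+1}}+12\right)+12.
\end{equation}
If moreover $N_h\le C\rho^{-d'h}$ for some $d'\ge0$ and all $h\ge0$, then \eqref{eq:rate} holds for all $n\ge2$ with
\[
\gamma=6\nu_1+\frac{C}{1-\rho}\left(\frac8{\nu_1\rho}+35\right).
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

Our proof has no counterpart to the upper-tail estimate \cite[Lemma~16]{BMSS}, to the decomposition and the bound for the number of visits \cite[Lemmas 14 and~17]{BMSS}, or to the estimates of the cost of a round in three classes of nodes. Two consequences show that these steps have been removed and are not merely hidden elsewhere.

\paragraph{Smoothness along one branch.}
Property (a) and the numbers $N_h$ are the assumption and the complexity measure proposed by Grill, Valko and Munos~\cite{GVM}, who state that the regret bound of HOO carries over to their setting. Step (iv) of the original proof is not available there, because a near-optimal region off the branch may contain very bad arms. Shang, Kaufmann and Valko~\cite{SKV} later described the guarantee as unknown for standard HOO, and proved one for the HCT algorithm of~\cite{ALB} instead. Theorem~\ref{th:explicit} gives it for HOO itself, with any choice of arms in the selected regions.

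\paragraph{One tail only.}
Apart from~\eqref{eq:same}, we use two facts about the rewards: $f^*-Y_t\le1$, and the lower-tail inequality~\eqref{eq:hoeffding} below. Both hold for nonnegative rewards with second moments at most $1/4$. Indeed, in that case $f^*\le1/2$, and \eqref{eq:hoeffding} follows in the standard way from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. The theorems therefore hold for such rewards too, although no exponential bound on their upper tails need exist.

\appendix
\section{Proofs}\label{sec:proofs}

Call round $t$ \emph{optimistic} if $U_v(t-1)\ge f^*$ for every node $v$ that it visits. Let $\cE$ be the random set of all the other rounds. The first lemma shows that $\cE$ is small. The second, which is deterministic, bounds the realized regret at one node.

Hoeffding's lemma~\cite{Hoe} states that $\E[e^{\lambda(\E[Y]-Y)}]\le e^{\lambda^2/8}$ for every random variable $Y$ with values in $[0,1]$ and every real $\lambda$. In particular,
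\begin{equation}\label{eq:hoeffding}
\E\bigl[e^{\lambda(f(X_s)-Y_s)}\bigm|\cG_s\bigr]\le e^{\lambda^2/8}\qquad\mbox{for all }\lambda\ge0.
\end{equation}

\begin{lemma}\label{lem:opt}
Under property {\rm(a)}, we have $\E\bigl[|\cE|\bigr]\le3$.
\end{lemma}

\begin{proof}
Round $1$ is optimistic, so consider round $t+1$ with $t\ge1$. Suppose that $U_{w_h}(t)\ge f^*$ for $h=0,\ldots,t$. As $w_{t+1}\notin\cT_t$, its $B$--value is infinite, and applying~\eqref{eq:B} up the branch gives $B_{w_0}(t)\ge f^*$. By~\eqref{eq:B} again, the $B$--values do not decrease along the chosen path. So every visited node has $U_v(t)\ge B_v(t)\ge f^*$, and the round is optimistic.

Thus, if $t+1\in\cE$, there are $h\in\{0,\ldots,t\}$ and $m\in\{1,\ldots,t\}$ such that
\begin{equation}\label{eq:event}
U_{w_h}(t)<f^*\qquad\mbox{and}\qquad T_{w_h}(t)=m.
\end{equation}
Fix $h$ and $m$, and put $Z=\sum_{s\in V_{w_h}(t)}\bigl(f(X_s)-Y_s\bigr)$ and $\lambda=4\sqrt{(2\ln t)/m}$. The event that round $s$ visits $w_h$ belongs to $\cG_s$. Conditioning on $\cG_t,\ldots,\cG_1$ in turn and using~\eqref{eq:hoeffding}, we get
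\[
\E\Bigl[\exp\bigl(\lambda Z-\lambda^2\,T_{w_h}(t)/8\bigr)\Bigr]\le1.
\]
By (a), every visit $s$ to $w_h$ has $f(X_s)\ge f^*-\delta_h$. On the event~\eqref{eq:event} we therefore have $Z>\sqrt{2m\ln t}$, and the exponent is at least $8\ln t-4\ln t$. By Markov's inequality, this event has probability at most $t^{-4}$. Summing over $h$, $m$ and $t$ gives
\[
\E\bigl[|\cE|\bigr]\le\sum_{t\ge1}(t+1)\,t\cdot t^{-4}=\zeta(2)+\zeta(3)\le3.
\]
\end{proof}

\begin{lemma}\label{lem:node}
For every node $v$ and every $n\ge1$, on every sample path,
\[
\sum_{t\in V_v(n)}(f^*-Y_t)\le\frac32\,\delta_{|v|}T_v(n)+\frac{\ln n}{\delta_{|v|}}+1+|V_v(n)\cap\cE|.
\]
\end{lemma}

\begin{proof}
Each term on the left is at most $1$, which settles the case $V_v(n)\subset\cE$. Otherwise, let $\tau$ be the last optimistic round in $V_v(n)$. The terms with $t\ge\tau$ add up to at most $1+|V_v(n)\cap\cE|$. There are $m=T_v(\tau-1)\le T_v(n)$ earlier terms. If $m\ge1$, multiplying $U_v(\tau-1)\ge f^*$ by $m$ gives
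\[
\sum_{t\in V_v(\tau-1)}(f^*-Y_t)\le m\delta_{|v|}+\sqrt{2m\ln n}\le\frac32\,m\delta_{|v|}+\frac{\ln n}{\delta_{|v|}},
\]
where the last step is the inequality of arithmetic and geometric means. If $m=0$, the same bound is trivial.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{th:explicit})}

\textbf{First step.} We cut the tree. Let $\cI$ be the set of near-optimal nodes of depth less than $H$; it contains the root. Let $\cJ$ be the set of nodes outside $\cI$ all of whose strict ancestors are in $\cI$. Each round visits at most one node of $\cJ$. A round $t$ that visits none has $v_t\in\cI$, so there are at most $|\cI|$ such rounds.

A node $v\in\cJ$ either has depth $H$ or satisfies $\Delta_v>2\delta_{|v|}$. In both cases, every round $t$ that visits it has $\delta_{|v|}\le\delta_H+g(X_t)/2$. Since $g\ge0$, summing over the rounds gives
\[
\sum_{v\in\cJ}\delta_{|v|}T_v(n)\le n\delta_H+\frac12R_n.
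\]

\textbf{Second step.} Sum Lemma~\ref{lem:node} over $v\in\cJ$, and add $1$ for each round that visits no node of $\cJ$. By the first step,
\[
\widehat R_n\le\frac34R_n+\frac32\,n\delta_H+\sum_{v\in\cJ}\left(\frac{\ln n}{\delta_{|v|}}+1\right)+|\cI|+|\cE|.
\]
For $0\le h<H$, the set $\cI$ has $N_h$ nodes of depth $h$, so $\cJ$ has at most $2N_h$ nodes of depth $h+1$. Taking expectations and using~\eqref{eq:same} and Lemma~\ref{lem:opt}, we obtain
\[
\frac14\,\E[R_n]\le\frac32\,n\delta_H+\sum_{h=0}^{H-1}N_h\left(\frac{2\ln n}{\delta_{h+1}}+3\right)+3,
\]
which is~\eqref{eq:explicit}.

\textbf{Third step.} Let $n\ge2$ and $\eps=\bigl((\ln n)/n\bigr)^{1/(d'+2)}\in(0,1)$. Choose $H\ge1$ such that $\rho^H\le\eps<\rho^{H-1}$. Since $N_0=1$ and $24\le35\ln n$, inequality~\eqref{eq:explicit} and the bound on $N_h$ give
\[
\E[R_n]\le6\nu_1n\eps+C\left(\frac8{\nu_1\rho}+35\right)(\ln n)\sum_{h=0}^{H-1}\rho^{-(d'+1)h}.
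\]
The geometric sum is at most $\eps^{-(d'+1)}/(1-\rho)$, and $(\ln n)\,\eps^{-(d'+1)}=n\eps$. Hence $\E[R_n]\le\gamma\,n\eps$, which is~\eqref{eq:rate}.
\end{proof}

\end{document}
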